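# Low-entropy separators in Markov random fields: logarithmic approximations from entropy queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum cuts with monotone submodular edge costs cannot be approximated within $o(\sqrt{n/\log n})$ from polynomially many cost queries. The cost that motivated this problem, the entropy of a separator in a graphical model, also satisfies the global Markov property. We show that this property brings the factors down to logarithmic ones. Given an exact value oracle for a Markov cost, we obtain in deterministic polynomial time an $O(\log k)$-approximation for multicut with $k$ pairs, an $O((1+1/\epsilon)\log n)$-approximation for balanced partition with size limits relaxed by a factor $1+\epsilon$, and an $O(\log n)$-approximation for the junction tree whose largest bag entropy is smallest. Degrees, alphabets and strengths of interaction are unrestricted. The local Markov property does not suffice, and the factor $1/\epsilon$ is unavoidable.

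## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $n$ nodes and $m$ nonempty edges. For $X\subseteq V$, write $\bar X=V\setminus X$, let $E(X)$ be the set of edges that meet $X$, and put $\delta X=E(X)\cap E(\bar X)$. Deleting a set $F$ of edges costs $f(F)$, where $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. The function is given by an exact value oracle. Running times count oracle calls and arithmetic operations on their answers. As for entropies, define

$$f(A\mid C)=f(A\cup C)-f(C),\qquad I(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C).$$

**Definition 1.** The cost $f$ is *Markov on $H$* if $I(E(X);E(\bar X)\mid\delta X)=0$ for every $X\subseteq V$.

We study three problems for such costs.

- *Multicut.* Given $k$ pairs of distinct nodes, find the cheapest $F$ whose deletion separates every pair.
- *Balanced partition.* Given node weights $\pi\ge0$ and a limit $b\ge\max_v\pi_v$, find the cheapest $F$ such that every component of $H-F$ has weight at most $b$.
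- *Junction tree.* Find a tree of *bags* $B_t\subseteq E$ such that each $E(\{v\})$ lies in some bag and the bags containing any given edge form a subtree. Minimize the *width* $\max_t f(B_t)$.

In Section 3 we approximate all three within logarithmic factors, allowing weight $(1+\epsilon)b$ in the second. Section 2 shows that the Markov condition cannot be weakened to its local form, and that the slack $\epsilon$ is needed.

Jegelka and Bilmes [1] introduced cuts with submodular edge costs in order to find separators of small entropy in graphical models. Such separators reduce the communication needed when inference is divided among machines. For that purpose the parts must also be balanced. The entropy in this application is Markov, as are several other costs.

- **Factor graphs.** Let the nodes be the factors of a discrete distribution, and let each variable be the edge consisting of the factors in which it occurs. Then $f(A)$, the joint entropy of $A$, is Markov.
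- **Markov random fields.** Suppose a discrete distribution has the global Markov property on a graph $G$ [14]. Take the vertices and edges of $G$ as nodes, and let a variable join its own vertex to the incident edges of $G$. Entropy is again Markov. Deleting edges of $H$ corresponds to deleting vertices of $G$, and junction trees are the tree decompositions of $G$.
- **Linear constraints.** Let each node impose homogeneous linear equations on its edges, over a finite field or $\mathbb Q$. Let $f(A)$ be the dimension of the projection of the solution space onto $A$. A solution vanishing on $\delta X$ is a sum of two solutions, one on each side, so $f$ is Markov. Here the oracle is Gaussian elimination.

For general submodular costs, [1] proves a lower bound of roughly $n^{1/3}$ for a single pair of terminals. This was later raised to order $\sqrt{n/\log n}$ [2]. Svitkina and Fleischer [3] show that the same order is the best possible for balanced cuts of a symmetric submodular function. For arbitrary Markov costs, we know of no earlier guarantee better than polynomial for any of our three problems.

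The closest positive result is that of Chekuri, Kannan, Raja and Viswanath [4]. They obtain an $O(\log k)$ factor for multicut in undirected polymatroidal networks, whose costs are sums of terms that each involve the edges at one node. Such sums are Markov, but Markov costs can also couple edges that are arbitrarily far apart. Our rounding adapts the region growing of Leighton and Rao [5] and Garg, Vazirani and Yannakakis [6], with the spreading constraints of [7]. Generating constraints from the rounding itself is an idea from [8]. The step from separators to trees follows [9, 10]. Tree decompositions with submodular bag costs also underlie Marx's submodular width [11]. What is new here is a family of convex lower bounds, built from conditional mutual information, that lets region growing work when costs are not additive.

## 2 Hardness

We first collect some facts. The quantity $I(A;B\mid C)$ is nonnegative, symmetric and monotone in $A$ and $B$. It satisfies $I(A;A\mid C)=f(A\mid C)$ and the chain rule

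$$I(A;B\cup B'\mid C)=I(A;B\mid C)+I(A;B'\mid B\cup C).$$

**Lemma 1.** *If $f$ is Markov, $A\subseteq E(X)$, $B\subseteq E(\bar X)$ and $C\supseteq\delta X$, then $I(A;B\mid C)=0$.*

*Proof.* Split $C\setminus\delta X$ into $C'\subseteq E(X)$ and $C''\subseteq E(\bar X)$. Two applications of the chain rule give
$$I(A;B\mid C)\le I(A\cup C';B\cup C''\mid\delta X)\le I(E(X);E(\bar X)\mid\delta X)=0.\qquad\square$$

Definition 1 can be rewritten as

$$g(X):=f(\delta X)=f(E(X))+f(E(\bar X))-f(E).\tag{1}$$

So $g$ is symmetric and submodular, and a single pair of nodes can be separated optimally by submodular minimization. This simple observation does not give logarithmic factors for our problems, in view of the lower bound in [3]. The three problems also remain NP-hard, because modular costs are Markov.

The two bounds below use the standard pair of functions from [1, 2, 3]. For integers $\beta\le a$ and a hidden set $Z$, let

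$$h(Q)=\min\{|Q|,a\},\qquad h_Z(Q)=\min\{|Q\setminus Z|+\min\{|Q\cap Z|,\beta\},\ a\}.\tag{2}$$

Both are entropy functions. For a large prime $q$, choose vectors in general position in $\mathbb F_q^a$. For $h_Z$, confine the vectors indexed by $Z$ to a subspace of dimension $\beta$. Their inner products with a uniformly random vector have the entropies (2), in base $q$.

### 2.1 The local Markov property is not enough

A distribution is *locally Markov* on a graph if each variable is independent of all the others given its neighbors.

**Proposition 1.** *For locally Markov distributions on graphs with $N$ vertices, polynomially many entropy queries do not suffice to approximate the minimum-entropy separator of two vertices within $o(\sqrt{N/\log N})$.*

*Proof.* Theorem 1 of [2] proves this query bound for $(s,t)$-cuts in a graph of disjoint $s$–$t$ paths, with the costs (2). Replace each edge of that graph by a vertex carrying the corresponding variable, keeping the order along each path. Let $s$ and $t$ carry constants. Attach to each path vertex a pendant vertex carrying a copy of its variable.

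Every variable is now a function of its neighbors, so the distribution is locally Markov. The minimal separators of $s$ and $t$ correspond to the minimal cuts of the original graph. Each entropy query amounts to one query to (2), and the size has changed by a constant factor. $\square$

### 2.2 Lower bound for tight balance

For modular costs on graphs, minimum bisection has an $O(\log n)$-approximation with no slack [15]. For entropies, slack is necessary. The following is the cardinality-constrained instance of [3], placed on a star.

**Proposition 2.** *Let $0<\epsilon<1/25$, let $\epsilon N$ be an integer, and let $\epsilon^2N\ge1$. Consider balanced partition with Markov costs on a star with $N$ leaves. Suppose an algorithm returns, with probability at least $1/2$, a set $F$ with $f(F)<\mathrm{OPT}/(25\epsilon)$ that leaves components of weight at most $(1+\epsilon)b$. Then it makes $2^{\Omega(\epsilon^2N)}$ queries.*

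*Proof.* Every cost on a star is Markov, since $E(\bar X)=\delta X$ when $X$ contains the center. Give the leaves weight 1 and the center weight 0. Put $a=2\epsilon N$, $b=N-a$ and $\beta=\lceil24\epsilon^2N\rceil\le25\epsilon^2N$. Let $Z$ be a uniformly random set of $a$ edges.

Under $h_Z$ we have $\mathrm{OPT}\le\beta$. An admissible output has $|F|\ge\epsilon N$, so $h(F)\ge\epsilon N\ge\beta/(25\epsilon)$. Success therefore requires $h_Z(F)\neq h(F)$.

Fix $Q$ with $|Q|\le a$. The two functions differ at $Q$ only if $|Q\cap Z|>\beta$. This has probability at most
$$\binom a\beta\Big(\frac aN\Big)^\beta\le\Big(\frac{ea^2}{\beta N}\Big)^\beta\le2^{-\beta}.$$
If $|Q|>a$, apply this to a fixed subset of size $a$ and use monotonicity. A union bound over the queries and the output of the run on $h$ completes the proof. $\square$

## 3 Approximation Algorithms

**Theorem 1.** *Let $f$ be Markov on $H$ and given by an exact value oracle. There are deterministic polynomial-time algorithms with the following guarantees.*

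*(a) For multicut with $k$ pairs, the cost is at most $21\lceil\log_2(k+1)\rceil\,\mathrm{OPT}$.*

*(b) For balanced partition with $k\ge1$ nodes of positive weight and any $\epsilon>0$, every component has weight at most $(1+\epsilon)b$. The cost is at most $7(1+1/\epsilon)\lceil\log_2(k+1)\rceil\,\mathrm{OPT}$, where $\mathrm{OPT}$ refers to the limit $b$.*

*(c) If the optimal junction tree has width $w$, the output has width $O(w\log(n+1))$. If $f$ is integer-valued, it has width $O(w\log(w+2))$.*

All three parts come from one decomposition theorem. Below, a *metric* is a semimetric on $V$ with values in $[0,1]$. For $F\subseteq E$, let $d_F(u,v)$ be 0 if $u$ and $v$ lie in the same component of $H-F$, and 1 otherwise.

**Theorem 2.** *Let $f$ be as in Theorem 1. Let $T\subseteq V$ be a set of $k\ge1$ terminals, and let $0<\rho<1$. Let $\mathcal D$ be a polytope of metrics, given by explicit rational inequalities, that contains some $d_F$. Put $\mathrm{OPT}=\min\{f(F):d_F\in\mathcal D\}$. In deterministic polynomial time one can find $F\subseteq E$ and $d\in\mathcal D$ such that*

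$$f(F)\le\frac{7\lceil\log_2(k+1)\rceil}{\rho}\,\mathrm{OPT},$$

*and every component of $H-F$ that meets $T$ lies within $d$-distance $\rho$ of one terminal.*

The algorithm grows regions one after another. Its cost involves only their boundaries. Our lower bound, however, measures information inside each region, conditioned on *all* edges of the earlier regions. The Markov property says that conditioning on the earlier boundaries has the same effect, so the two can be compared.

### 3.1 Convex lower bounds from mutual information

For a submodular function $p$ with $p(\emptyset)=0$, its Lovász extension on the unit cube is
$$\hat p(\phi)=\int_0^1p(\{\phi>s\})\,ds.$$
It is convex, and a subgradient is given by the marginal values of $p$ in decreasing order of $\phi$ [12]. If $p$ is symmetric, we may replace $\{\phi>s\}$ by $\{\phi\le s\}$.

A *scheme* $\mathcal S$ consists of a set $L\subseteq E$, disjoint sets $U_1,\dots,U_t\subseteq V$, and centers $v_i\in U_i$. Define

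$$C_i=L\cup E(U_1\cup\dots\cup U_{i-1}),\qquad g_i(Y)=I\big(E(Y);E(U_i\setminus Y)\mid C_i\big)\quad(Y\subseteq U_i).$$

The function $Y\mapsto f(E(Y)\mid C_i)$ is submodular, and
$$g_i(Y)=f(E(Y)\mid C_i)+f(E(U_i\setminus Y)\mid C_i)-f(E(U_i)\mid C_i).$$
Thus $g_i$ is symmetric and submodular, with $g_i(\emptyset)=0$. It follows that

$$\Psi_{\mathcal S}(d)=\sum_{i=1}^t\hat g_i\big(d(v_i,\cdot)\big)=\sum_{i=1}^t\int_0^1g_i\big(\{u\in U_i:d(v_i,u)\le s\}\big)\,ds$$

is a convex function of $d$.

**Lemma 2.** *For every scheme $\mathcal S$ and every $F\subseteq E$, we have $\Psi_{\mathcal S}(d_F)\le f(F)$.*

*Proof.* Let $X\subseteq V$ satisfy $\delta X\subseteq F$, and put $Y=X\cap U_i$. Lemma 1 gives $I(E(Y);E(U_i\setminus Y)\mid C_i\cup F)=0$. By monotonicity and the chain rule,

$$\begin{aligned}
g_i(Y)&\le I\big(E(Y);F\cup E(U_i\setminus Y)\mid C_i\big)=I\big(E(Y);F\mid C_i\big)\\
&\le I\big(E(U_i);F\mid C_i\big)=f(F\mid C_i)-f(F\mid C_{i+1}).
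\end{aligned}\tag{3}$$

The $i$th term of $\Psi_{\mathcal S}(d_F)$ is $g_i(X\cap U_i)$, where $X$ is the component of $v_i$ in $H-F$. Summing (3) over $i$ gives at most $f(F\mid C_1)\le f(F)$. $\square$

We use two further lower bounds.

First, take $L=\emptyset$ and the single region $V$. By (1), this scheme gives the function $d\mapsto\hat g(d(v,\cdot))$.

Second, let $\ell_e(d)=\max_{u,u'\in e}d(u,u')$. Each $\ell_e$ is convex, and $\hat f$ is convex and monotone, so $\hat f(\ell(d))$ is convex. At $d=d_F$ it is at most $f(F)$.

For every node $v_0$ and scheme $\mathcal S$, we have therefore obtained a convex function

$$\Phi(d)=\hat f(\ell(d))+\hat g(d(v_0,\cdot))+\Psi_{\mathcal S}(d)\quad\text{with}\quad\Phi(d_F)\le3f(F)\ \text{ for all }F.\tag{4}$$

### 3.2 Region growing with conditional costs

Put $J=\lceil\log_2(k+1)\rceil$ and $\Delta=\rho/(2J)$.

**Lemma 3.** *Given a metric $d$, one can compute in polynomial time a set $F$ and a function $\Phi$ of the form (4) with $f(F)\le\Phi(d)/\Delta$. Every component of $H-F$ that meets $T$ lies within distance $\rho$ of one terminal.*

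*Proof.* Let $L=\{e:\ell_e(d)\ge\Delta\}$. Monotonicity gives $\Delta f(L)\le\hat f(\ell(d))$. Let $v_0\in T$ maximize $\hat g(d(v_0,\cdot))$, and call the maximum $M$.

Suppose $U_1,\dots,U_{i-1}$ have been chosen, and let $W$ be the set of nodes outside them. If $W$ contains no terminal, stop. Otherwise choose $v_i\in W\cap T$ and define

$$B(s)=\{u\in W:d(v_i,u)\le s\},\qquad A_s=\delta B(s)\setminus C_i,$$
$$c(s)=f(A_s\mid C_i),\qquad \nu(r)=\frac Mk+\int_0^{\max\{r,0\}}c(s)\,ds.$$

An edge in $A_s$ avoids the earlier regions, so it lies inside $W$. It has one node at distance at most $s$ from $v_i$ and another at distance more than $s$. Hence $c(s)\le g(\{u\in V:d(v_i,u)\le s\})$, and

$$\nu(\rho)\le M/k+M.\tag{5}$$

*Choice of radius.* Some $r\in[0,\rho]$ satisfies

$$\Delta\,c(r)\le\nu(r-\Delta).\tag{6}$$

Suppose not. For $0\le j<J$ and $r\in[(2j+1)\Delta,(2j+2)\Delta]$, we then have $c(r)>\nu(2j\Delta)/\Delta$. Integrating over this interval gives $\nu((2j+2)\Delta)>2\nu(2j\Delta)$. So $\nu(\rho)>2^JM/k\ge M/k+M$, contradicting (5).

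The function $c$ is piecewise constant with at most $n$ pieces, and $\nu$ is piecewise linear. We can thus find a radius $r_i$ satisfying (6) by a scan. Set $U_i=B(r_i)$.

*Charging a region.* Let $0\le s\le r_i-\Delta$. An edge of $A_s$ is not in $L$, so all its nodes lie in $B(s+\Delta)\subseteq U_i$. It therefore meets both $B(s)$ and $U_i\setminus B(s)$. Consequently
$$g_i(B(s))\ge I(A_s;A_s\mid C_i)=c(s).$$
Integrating and using (6) yields

$$\Delta\,f(\delta U_i\mid C_i)=\Delta\,c(r_i)\le\frac Mk+\hat g_i\big(d(v_i,\cdot)\big).\tag{7}$$

*Total cost.* The procedure stops after $t\le k$ steps and defines a scheme $\mathcal S$. Output $F=\bigcup_i\delta U_i$. Every terminal lies in a region, and its component in $H-F$ stays in that region. This proves the statement about distances.

Let $F_i=L\cup\delta U_1\cup\dots\cup\delta U_{i-1}$ and $X_i=U_1\cup\dots\cup U_{i-1}$. Then
$$\delta X_i\subseteq F_i,\qquad \delta U_i\subseteq E(\bar X_i),\qquad C_i=F_i\cup E(X_i).$$
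Lemma 1 gives $I(E(X_i);\delta U_i\mid F_i)=0$, which says that

$$f(\delta U_i\mid F_i)=f(\delta U_i\mid C_i).$$

Combining this with (7),

$$f(F)\le f(L)+\sum_{i=1}^tf(\delta U_i\mid F_i)\le\frac{\hat f(\ell(d))+M+\Psi_{\mathcal S}(d)}{\Delta}=\frac{\Phi(d)}{\Delta}.\qquad\square$$

### 3.3 Finding the metric

There are exponentially many functions (4), and we do not minimize their maximum. We only need a metric at which the function returned by Lemma 3 is small.

*Proof of Theorem 2.* Let $F^*$ be optimal, and let $\tau=\max_{e\in F^*}f(\{e\})$, with $\tau=0$ if $F^*$ is empty. Then $\tau\le\mathrm{OPT}$. We try all of the at most $m+1$ possible values of $\tau$ and return the cheapest output. Every output will satisfy the condition on distances, so it suffices to analyze the correct value.

For each edge with $f(\{e\})>\tau$, merge all its nodes into one. Restrict $\mathcal D$ to the metrics that vanish on merged pairs, skipping any value of $\tau$ for which none remain. Merging preserves the Markov property, and $d_{F^*}$ remains feasible. Each edge that still has two or more nodes costs at most $\tau$. If $\tau=0$, one application of Lemma 3 gives a set of cost zero. So assume $\tau>0$.

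We next bound the subgradients of (4).

- Single-node edges have $\ell_e=0$ identically. The first term therefore has a subgradient of $\ell_1$-norm at most $m\tau$.
- By symmetry and submodularity, a marginal value of $g_i$ at $u$ has absolute value at most $g_i(\{u\})$. By (3) with $X=\{u\}$ and $F=\delta\{u\}$, this is at most $m\tau$. The regions are disjoint, so each of the other two terms has a subgradient of $\ell_1$-norm at most $nm\tau$.

We can thus compute subgradients of Euclidean norm at most $\Gamma=3nm\tau$. The polytope has diameter at most $n$.

Now run projected online gradient descent on $\mathcal D$ for $N$ rounds, with step size $n/(\Gamma\sqrt N)$. In round $j$, apply Lemma 3 to the current metric $d_j$, obtaining $F^{(j)}$ and $\Phi_j$. Step against a subgradient of $\Phi_j$ at $d_j$. The standard regret bound [13] holds for any sequence of convex functions, even one that depends on the iterates:

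$$\frac1N\sum_{j=1}^N\big(\Phi_j(d_j)-\Phi_j(d_{F^*})\big)\le\frac{n\Gamma}{\sqrt N}.$$

For $N=100n^4m^2$ the right side is $0.3\tau$. Each projection is a convex quadratic program. Rounding its input to polynomially many bits keeps the bit lengths polynomial and adds less than $0.2\tau$ to the bound.

By (4), some round has $\Phi_j(d_j)\le3.5\,\mathrm{OPT}$. In that round,
$$f(F^{(j)})\le\frac{3.5\,\mathrm{OPT}}{\Delta}=\frac{7J}{\rho}\,\mathrm{OPT}.$$
We return the cheapest $F^{(j)}$ together with $d_j$. $\square$

### 3.4 Multicuts and balanced partitions

*Proof of Theorem 1(a).* Let $T$ contain one node from each pair. Let $\mathcal D$ consist of the metrics that put every pair at distance 1. Then $d_F\in\mathcal D$ exactly when $F$ is a multicut. Apply Theorem 2 with $\rho=1/3$. A component meeting $T$ has diameter at most $2/3$, so it contains no pair. $\square$

*Proof of Theorem 1(b).* Let $T$ be the support of $\pi$. Let $\mathcal D$ consist of the metrics with

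$$\sum_{u\in V}\pi_u\big(1-d(v,u)\big)\le b\qquad\text{for all }v\in T.$$

For $d=d_F$, the left side is the weight of the component of $v$. Thus $d_F\in\mathcal D$ exactly when $F$ is feasible. For any $d\in\mathcal D$, a ball of radius $\rho$ around a terminal has weight at most $b/(1-\rho)$. Apply Theorem 2 with $\rho=\epsilon/(1+\epsilon)$. Components that avoid $T$ have weight zero. $\square$

### 3.5 Junction trees

*Proof of Theorem 1(c).* Let $\omega_0=\max_vf(E(\{v\}))$. Then $\omega_0\le w\le n\omega_0$, and we may assume $\omega_0>0$. Fix a guess $\omega\ge\omega_0$, and put

$$\alpha=21\lceil\log_2(n+1)\rceil,\qquad\theta=(4\alpha+2)\omega.$$

Starting from $V$, we recursively split every set $X$ with $|X|\ge2$ and $f(\delta X)\le\theta$. Its parts $X_j$ will be nonempty proper subsets satisfying

$$f(\delta X_j)\le\theta,\qquad f\Big(\bigcup_j\delta X_j\Big)\le\theta+\alpha\omega.\tag{8}$$

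Give $X$ the bag $\bigcup_j\delta X_j$, and give a singleton $\{v\}$ the bag $E(\{v\})$. An edge then occurs exactly in the bags of the smallest subtree connecting its nodes. The result is a junction tree of width at most $\theta+\alpha\omega$, obtained in at most $n-1$ splits.

It remains to describe a split. Write $p=f(\delta X)$.

*Case 1: $p\le\theta-\omega$.* Split off any node $v$. Both new boundaries lie in $\delta X\cup E(\{v\})$, which costs at most $\theta$. So (8) holds.

*Case 2: $p>(4\alpha+1)\omega$.* Order the edges of $\delta X$, and let $x_e$ be the marginal cost of $e$ given its predecessors. Then $x(\delta X)=p$, and $x(B)\le f(B)$ for all $B\subseteq\delta X$. Place each weight $x_e$ on one node of $e$. This defines $\pi$ with $\pi(V)=p$ and $\pi_v\le f(E(\{v\}))\le\omega\le p/2$.

With $b=p/2$, the balanced partition problem has optimum at most $w$. To see this, take an optimal junction tree and assign each node $v$ to a bag containing $E(\{v\})$. Choose a bag whose removal leaves subtrees of weight at most $p/2$, and delete its edges from $H$. The nodes assigned to this bag become isolated. Every other component lies within one of the subtrees.

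Apply Theorem 1(b) with $\epsilon=1/2$. It returns $F$ with $f(F)\le\alpha w$ such that every component of $H-F$ has weight at most $3p/4$. If $f(F)>\alpha\omega$, abandon the guess. Otherwise split $X$ into its nonempty intersections with these components.

Fix a component $P$. Let $A$ be the set of edges of $\delta X$ contained in $P$, and let $B=\delta X\setminus A$. Then $\delta(X\cap P)\subseteq A\cup F$. Also $A\subseteq E(P)$, $B\subseteq E(\bar P)$ and $\delta P\subseteq F$, so Lemma 1 applies:

$$f(A\mid F)=f(A\mid B\cup F)\le f(A\mid B)=p-f(B)\le x(A)\le\pi(P)\le\tfrac34p.$$

Therefore $f(\delta(X\cap P))\le\alpha\omega+\frac34p<p$. In particular, $X\cap P\ne X$. The new bag lies in $\delta X\cup F$, so (8) holds in this case too.

Try $\omega=\omega_0,2\omega_0,4\omega_0,\dots$. A guess $\omega\ge w$ is never abandoned, so the first successful guess has $\omega<2w$. The width is $O(w\log(n+1))$.

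If $f$ is integer-valued, then $\pi$ is integral and has at most $\theta$ nonzero entries. The argument then works for any $\alpha$ with
$$\alpha\ge21\lceil\log_2((4\alpha+2)\omega+1)\rceil.$$
Some $\alpha=O(\log(\omega+2))$ satisfies this, which gives width $O(w\log(w+2))$. $\square$

### 3.6 Scope

The algorithms assume access to entropies, which are hard to compute in general graphical models. For linear constraint models they run in polynomial time on the explicit input.

The multicut factor matches, up to a constant, that of [6] for ordinary graphs. For balanced cuts and treewidth with modular costs, a factor $O(\sqrt{\log n})$ is known [16, 17]. We do not know whether it extends to all Markov costs, and we have not shown that a logarithmic factor is necessary.
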